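\documentclass[11pt]{article}
\usepackage[margin=2cm]{geometry}
\usepackage{latexsym,amsfonts,amsmath,amssymb}

\newtheorem{condition}{Condition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]

\newcommand{\Z}{\mathbb{Z}_+}
\newcommand{\tO}{\widetilde{O}}

\begin{document}

\title{On the undecidability of nonexplosion, ergodicity and the existence of optimal policies for stochastic reaction networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\par\noindent{\bf Abstract:} The theory of continuous-time Markov decision processes with unbounded rates rests on drift conditions that exclude explosion. We show that no algorithm can check them for mass-action reaction networks, even when each reaction has at most two reactants. For every $\Pi^0_2$ set $\Lambda$ of positive integers, we construct such a network, irreducible on $\Z^d$ and with rate constants affine in an integer parameter $\lambda$, which is uniformly ergodic for $\lambda\in\Lambda$ and explodes almost surely otherwise. Thus, in a fixed but large dimension, nonexplosion is $\Pi^0_2$-complete, ergodicity is undecidable, and no unbounded nondecreasing computable function is a guaranteed growth rate for Lyapunov functions. For discounted control problems with finitely many actions and the lower bounding function $1+|x|$, an optimal policy always exists if the reactions have at most two reactants. With three reactants its existence is undecidable, although the controlled process cannot explode.
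\bigskip

\section{Introduction}
This paper asks whether the drift conditions imposed on continuous-time Markov decision processes (CTMDPs) can be verified from the primitives of the model. We take the question in a concrete form: the state is a vector of population sizes, there are finitely many actions and reactions, and the rates follow the law of mass action. Both the controlled and the uncontrolled case are treated.

Our starting point is the note of Guo, Piunovskiy and Zhang \cite{GPZ}. There, the negative part of the cost rate is bounded by a drift function $w$, and an optimal policy is shown to exist when a second drift function $w'$ outgrows $w$; see also \cite{BlokSpieksma}. The proof reveals that the only purpose of $w'$ is to prevent the explosion of a $w$-transformed process. For one action and $w\equiv1$, this hypothesis is the classical drift criterion for nonexplosion \cite{Chen,MeynTweedie}, which on a denumerable space is also necessary \cite{Spieksma}. However, like Reuter's criterion \cite{Reuter}, it involves an unknown function on an infinite set. One would like a test in terms of the finitely many numbers that define the model.

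Such tests are known in special cases. One-dimensional chains with polynomial rates are classified by a few explicit parameters in \cite{XHW}, and complex balanced networks are nonexplosive \cite{ACKK}. In general, one searches for a drift function in a chosen class, by hand or by computer; see e.g., \cite{GBK}. It is natural to hope that a rich enough class would settle every network whose reactions have at most two reactants.

In the opposite direction, Gamarnik \cite{Gamarnik} proved that stability is undecidable for constrained random walks on $\Z^d$. Those walks have transitions that are available only when a coordinate is zero, which mass action does not permit. Reaction networks can nevertheless simulate register machines with a small error, when started with a single control molecule \cite{SCWB,CDS}. Undecidability results for other properties of structured Markov chains are in \cite{DanosOury,FHY}, and almost sure termination of probabilistic programs is $\Pi^0_2$-complete \cite{KaminskiKatoen}. For polynomial differential equations, blow-up from a given point \cite{GBC} and Lyapunov stability \cite{Korda} are undecidable. To our knowledge, the explosion problem has not been settled. The simulations just mentioned do not apply to it when there are only two reactants. They rely on encounters between two species with small counts. Such encounters have bounded rates, so only finitely many occur before an explosion.

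We prove that nonexplosion is $\Pi^0_2$-complete for irreducible networks with at most two reactants per reaction. It is therefore exactly as hard as deciding whether a program halts on all inputs. The nonexplosive networks in our construction are uniformly ergodic, so the usual notions of stability are undecidable as well. The exact level of complexity has an analytic consequence: some of these networks have no drift function growing as fast as $\log\log|x|$, or any other prescribed computable rate. Finally, we use the transformation of \cite{GPZ} to hide an explosion inside a controlled network that is evidently nonexplosive. This shows that the existence of $w'$ and the existence of an optimal policy are both undecidable, and locates the number of reactants at which this begins.

Section \ref{SecModel} introduces the model. The results are stated and proved in Section \ref{SecMain}, and Section \ref{SecConc} concludes. The appendix gathers the standard facts that we use.

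\section{Model description and problem statement}\label{SecModel}
Let $\Z=\{0,1,\dots\}$, $S=\Z^d$ and $|x|=x_1+\dots+x_d$. The action space $A$ is finite, and all actions are admissible at every state.

\begin{definition}
\begin{itemize}
\item[(a)] A network is a finite list of reactions $\nu\to\nu'$, where $\nu,\nu'\in\Z^d$ and $\nu\ne\nu'$, each with rational rate constants $\kappa(a)\ge0$, $a\in A$. Under the action $a$, the reaction moves the state from $x$ to $x+\nu'-\nu$ at the rate
\[
\kappa(a)\prod_{i=1}^d x_i(x_i-1)\cdots(x_i-\nu_i+1).
\]
The order of the network is the largest number of reactants $|\nu|$. The network is uncontrolled if $A$ is a singleton.
\item[(b)] A family is a fixed list of reactions whose rate constants are affine functions, with nonnegative integer coefficients, of a parameter $\lambda\in\{1,2,\dots\}$.
\end{itemize}
\end{definition}

We shall describe networks by their jumps and rates. Each rate used below splits into reactions of the above form by means of $b^2=b(b-1)+b$ and $b^3=b(b-1)(b-2)+3b(b-1)+b$.

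Let $q(x'|x,a)$ be the total rate from $x$ to $x'\neq x$, and put
\[
q_x(a)=\sum_{x'\ne x}q(x'|x,a),\qquad Q^a\phi(x)=\sum_{x'\ne x}q(x'|x,a)(\phi(x')-\phi(x)).
\]
The action is omitted when there is only one. Policies $\pi$ may be randomized and history-dependent. The controlled process $\xi_t$ and its law $P^\pi_x$ are constructed as in Section 2 of \cite{GPZ}. Let $t_\infty$ be the limit of the jump times; the process is nonexplosive if $t_\infty=\infty$ almost surely (a.s.) from each state. Put $\tau_R=\inf\{t:|\xi_t|\ge R\}$. The jumps are bounded and the rates are bounded on finite sets, so $\tau_R\uparrow t_\infty$ a.s. For the same reason, Dynkin's formula applies up to $\tau_R$ to every real function on $S$. Terms carrying a factor $e^{-\alpha\tau_R}$ are zero on $\{\tau_R=\infty\}$.

An irreducible chain is uniformly ergodic if it is nonexplosive and the mean hitting time of some state is bounded over all initial states. Its law then converges exponentially fast, uniformly in the initial state; see Section 6.3 of \cite{Anderson}. Recurrence and ergodicity always refer to the minimal process, so that each of them implies nonexplosion.

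Given a discount factor $\alpha>0$ and a real cost rate $c$, the control problem is
\begin{equation}\label{Problem}
\mbox{Minimize over $\pi$:}\qquad W(x,\pi):=E_x^\pi\left[\int_0^{t_\infty}e^{-\alpha t}\sum_{a\in A}c(\xi_t,a)\pi(a|\omega,t)dt\right].
\end{equation}
Let $V(x)=\inf_\pi W(x,\pi)$. A policy is optimal at $x$ if it attains $V(x)$, and optimal if it does so at every $x$. The two drift conditions of \cite{GPZ} read as follows.

\begin{condition}\label{C1}
There are a function $w\ge1$ and constants $0\le\rho<\alpha$ and $L>0$ with $Q^aw\le\rho w$ and $c(\cdot,a)\ge-Lw$ for all $a\in A$.
\end{condition}

\begin{condition}\label{C2}
There are a function $w'>0$, a constant $\rho'>0$ and sets $S_j\uparrow S$ such that $q_x(a)$ is bounded on each $S_j\times A$, $Q^aw'\le\rho'w'$ for all $a\in A$, and $\inf_{x\notin S_j}w'(x)/w(x)\to\infty$ as $j\to\infty$.
\end{condition}

Under Condition \ref{C1}, the $w$-transformed process jumps from $x$ to $x'$ at the rate $q(x'|x,a)w(x')/w(x)$, and to an added absorbing state $\delta$ at the rate $\rho-Q^aw(x)/w(x)$. Its generator maps a function $\phi$ with $\phi(\delta)=0$ to $w^{-1}Q^a(w\phi)-\rho\phi$.

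We use two results of \cite{GPZ}, namely Lemma 3.3 and Theorem 3.1(a) there. Under Conditions \ref{C1} and \ref{C2}, the $w$-transformed process is nonexplosive under each Markov policy, and problem (\ref{Problem}) has a deterministic stationary optimal policy. (The compactness and continuity assumptions of \cite{GPZ} are automatic here, and $\rho$ can always be increased to be positive.) Our problem is whether an algorithm can decide Condition \ref{C2}, or the existence of an optimal policy, from the list of reactions.

\section{Main statements and their proofs}\label{SecMain}
\subsection{Statements and comments}
The classes $\Pi^0_2$ and $\Sigma^0_2$ are recalled in the appendix.

\begin{theorem}\label{T1}
Let $\Lambda$ be a $\Pi^0_2$ set of positive integers.
\begin{itemize}
\item[(a)] There is a family of uncontrolled networks of order two, each irreducible on $\Z^d$, with the following property. For $\lambda\in\Lambda$ the chain is uniformly ergodic, and for $\lambda\notin\Lambda$ it explodes a.s.\ from every initial state.
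\item[(b)] There is also a family of uncontrolled networks of order two, each irreducible and nonexplosive, which is recurrent if and only if $\lambda\in\Lambda$.
\end{itemize}
\end{theorem}

\begin{corollary}\label{Cor}
The following assertions hold for irreducible uncontrolled networks of order two. Each of them already holds within a single family, hence in a fixed dimension.
\begin{itemize}
\item[(a)] Nonexplosion and recurrence are $\Pi^0_2$-complete. Positive recurrence, exponential ergodicity and uniform ergodicity are undecidable. For each of these five properties, neither the networks that have it nor those that lack it can be enumerated by an algorithm.
\item[(b)] Let $\psi:\Z\to\Z$ be computable, nondecreasing and unbounded. There are infinitely many uniformly ergodic networks for which no function $w'$ with $w'(x)\ge\psi(|x|)$ satisfies $Qw'\le\rho'w'$, whatever the constant $\rho'$.
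\item[(c)] No algorithm computes the discounted cost $E_0[\int_0^{t_\infty}e^{-t}dt]$ to an arbitrary prescribed accuracy.
\end{itemize}
\end{corollary}

\begin{theorem}\label{T2}
Let $\Lambda$ be a $\Pi^0_2$ set of positive integers. Consider either of the two settings
\begin{center}
{\rm(i)} order two and $w\equiv1$;\qquad {\rm(ii)} order three and $w(x)=1+|x|$.
\end{center}
Let $A=\{0,1\}$, $\alpha=1$ and $c(x,a)=-w(x)+\frac12I\{a=0\}$. There is a family of networks of the stated order with $Q^aw\le0$, so that Condition \ref{C1} holds, for which the following are equivalent.
\begin{itemize}
\item[(a)] $\lambda\in\Lambda$.
\item[(b)] Condition \ref{C2} holds.
\item[(c)] Problem (\ref{Problem}) has an optimal policy.
\item[(d)] Under the constant action $1$, Dynkin's formula $E_x[\int_0^{t_\infty}e^{-t}(w-Q^1w)(\xi_t)dt]=w(x)$ holds for all $x$.
\end{itemize}
In setting {\rm(ii)}, the controlled process is nonexplosive for every $\lambda$ and every policy.

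If, in either setting, the order is lowered by one, then every model satisfying Condition \ref{C1} with that $w$ also satisfies Condition \ref{C2}, and so has an optimal policy.
\end{theorem}

Networks of order one never explode, and neither do networks of order two whose reactions have at most two products. In both cases $|x|$ increases at an at most linear rate. The reactions in Theorem \ref{T1} have at most two reactants and three products, so neither number can be reduced in part (a).

By \cite{Spieksma}, or Lemma \ref{LemCriterion} below, each network in Corollary \ref{Cor}(b) does have a drift function tending to infinity. The corollary says that it cannot be found among functions bounded below by a power of $|x|$, or by an iterated logarithm. Part (a) also excludes any complete system of machine-checkable certificates, for explosion as well as for nonexplosion.

If polynomial rates of high degree were allowed, undecidability alone would follow at once from Hilbert's tenth problem. Indeed, freeze some coordinates $m$, and let one more coordinate $y$ have the birth rate $y^2$ and the death rate $2p(m)^2y^2$. This chain is explosive if and only if the integer polynomial $p$ has a root. The work below goes into reaching order two, irreducibility, and the second quantifier, on which Corollary \ref{Cor}(b) depends. Two devices are borrowed from chemical kinetics: a product of many counts is formed through short-lived intermediate species, see e.g., \cite{Wilhelm}, and a difference is formed by mutual annihilation.

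\subsection{Proofs of the main statements}
The lemmas are stated as the argument reaches them. Uncontrolled chains are driven by independent Poisson processes, one for each transition, as described in the appendix.
\bigskip

\par\noindent\textit{\underline{Proof of Theorem \ref{T1}}.}
By Theorem \ref{MRDP}, there is an integer polynomial $p$ such that
\begin{equation}\label{Dioph}
\lambda\in\Lambda\iff\mbox{for each $n\in\Z$ there is $m\in\Z^r$ with }p(\lambda,n,m)=0.
\end{equation}
The polynomial $H=2p^2-1$ equals $-1$ at the roots of $p$, and is at least $1$ at all other integer points. Repeating monomials and padding them with ones, write
\[
H=\sum_{l\in{\cal L}_+}\prod_{j=1}^J\chi_{l,j}-\sum_{l\in{\cal L}_-}\prod_{j=1}^J\chi_{l,j}.
\]
Here ${\cal L}_+$ and ${\cal L}_-$ are disjoint finite sets, $J\ge1$, and each $\chi_{l,j}$ is one of $1,\lambda,n,m_1,\dots,m_r$. We keep the term $-1$ separate, so that for some $l\in{\cal L}_-$ all the factors equal $1$. Put $\gamma=2J+6$.

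We first build a network, called the \emph{fast detector}, which searches for a root $m$. Its coordinates are listed in the table below, where $Y=1+y$, $F=1+f$, $G=1+g$ and $z_{l,0}=F$. A birth adds one to the coordinate and a death subtracts one.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|l|l}
coordinate & birth rate & death rate\\ \hline
$y$ & $Y^2$ & $0$\\
$f$ & $\gamma YF$ & $0$\\
$g$ & $2YG$ & $0$\\
$n$ & $0$ & $0$\\
$m_i$, $1\le i\le r$ & $Y$ & $Ym_i$\\
$z_{l,j}$, $l\in{\cal L}_+\cup{\cal L}_-$, $1\le j\le J$ & $\chi_{l,j}z_{l,j-1}$ & $Gz_{l,j}$\\
$v_\pm$ & $Y\sum_{l\in{\cal L}_\pm}z_{l,J}$ & see below\\
$u$ & $v_-$ & $Gu$\\
$k$ & $u$ & $0$
\end{tabular}
\end{center}
The only other transition is an annihilation, which lowers both $v_+$ and $v_-$ by one, at the rate $v_+v_-$. A birth of $k$ is called an \emph{alarm}. The \emph{slow detector} is obtained by deleting $y$ and putting $Y\equiv1$. Both detectors have order two.

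We study them on the time scale $\theta=\int_0^tY\,dt'$, on which all the rates are divided by $Y$. Then $F$ and $G$ are Yule processes with rates $\gamma$ and $2$, and in the fast case $Y$ is a Yule process with rate $1$. The $m_i$ are independent $M/M/\infty$ queues. The birth rate of each remaining coordinate involves only coordinates that precede it, and its deaths cannot outnumber its initial value plus its births. Hence finitely many jumps occur in each bounded interval of $\theta$. In particular, the slow detector is nonexplosive. The fast one explodes, as $\theta\to\infty$, at a real time whose mean is at most $\sum_{j\ge1}j^{-2}<2$.

We write $\tO(e^{a\theta})$ for a quantity bounded in absolute value by $C(1+\theta)^Ce^{a\theta}$, where $C$ is random, a.s.\ finite and independent of $\theta$.

\begin{lemma}\label{LemAverage}
For either detector and any initial state, there is an a.s.\ positive random variable $\eta$ such that
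\begin{equation}\label{Average}
v_+(\theta)-v_-(\theta)=\eta\int_0^\theta e^{6s}H(\lambda,n,m(s))ds+\tO(e^{(6-1/3)\theta}).
\end{equation}
Moreover, $z_{l,j}(\theta)=\tO(e^{(\gamma-2j)\theta})$, and the number of births of $v_\pm$ up to $\theta$ is $\tO(e^{6\theta})$.
\end{lemma}
\par\noindent\textit{Proof.} By Lemma \ref{Yule}, with a.s.\ positive $\eta_F$ and $\eta_G$,
\begin{equation}\label{FG}
F=\eta_Fe^{\gamma\theta}(1+O(e^{-\theta/3})),\qquad G=\eta_Ge^{2\theta}(1+O(e^{-\theta/3})),\qquad 1\le Y=O(e^\theta).
\end{equation}
Thus $\beta:=G/Y\ge c_1e^\theta$ for a random $c_1>0$. The births of each $m_i$ form a Poisson process. So both $|m(\theta)|$ and the number of jumps of $m$ up to $\theta$ are $O(1+\theta)$.

Fix $l$ and omit it from the notation. Put $\gamma_j=\gamma-2j$, so that $\gamma_j\ge\gamma_J=6$. Suppose that $z_{j-1}=\tO(e^{\gamma_{j-1}\theta})$, which is true for $j=1$. Put $\phi_j=\chi_jz_{j-1}/G$, so that $\phi_j=\tO(e^{\gamma_j\theta})$. The coordinate $z_j$ has the birth rate $\beta\phi_j$ and the death rate $\beta z_j$. Since $Y\ge1$, its integrated birth rate is $\tO(e^{\gamma_{j-1}\theta})$. By (\ref{Poisson}), the same bound holds for the number of births, hence for the number of deaths, and hence for the integrated death rate. Applying (\ref{Poisson}) once more, we get
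\[
z_j(\theta)=\int_0^\theta\beta(\phi_j-z_j)ds+D(\theta),\qquad D(\theta)=\tO(e^{2\gamma_{j-1}\theta/3})=\tO(e^{(\gamma_j-2/3)\theta}),
\]
where the last step uses $\gamma_j\ge6$. The function $\zeta=z_j-D$ is absolutely continuous, with $\zeta(0)=0$ and $\zeta'=\beta(\phi_j-D-\zeta)$. Solving this equation gives
\begin{equation}\label{Filter}
z_j(\theta)=\int_0^\theta\phi_j\,d\mu_\theta+\tO(e^{(\gamma_j-2/3)\theta}),\qquad \mu_\theta(ds):=\beta(s)e^{-\int_s^\theta\beta}ds.
\end{equation}
The measure $\mu_\theta$ has mass at most one. Therefore $z_j=\tO(e^{\gamma_j\theta})$. By induction, this bound and (\ref{Filter}) hold for all $j$. The bound on the births of $v_\pm$ follows, and (\ref{Poisson}) yields
\begin{equation}\label{Difference}
v_+(\theta)-v_-(\theta)=\int_0^\theta\Big(\sum_{l\in{\cal L}_+}z_{l,J}-\sum_{l\in{\cal L}_-}z_{l,J}\Big)ds+\tO(e^{4\theta}).
\end{equation}

Call $\theta\ge1$ quiet if $m$ is constant on $[\theta-\varepsilon,\theta]$, where $\varepsilon=e^{-\theta/3}$. We claim that, uniformly over quiet $\theta$,
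\begin{equation}\label{Quiet}
z_j(s)=\eta_F\eta_G^{-j}e^{\gamma_j\theta}\big(\chi_1(\theta)\cdots\chi_j(\theta)+\tO(\varepsilon)\big),\qquad s\in[\theta-\varepsilon+j\varepsilon/J,\theta].
\end{equation}
For $j=0$ this follows from (\ref{FG}). Assume it for $j-1$, and take $s$ in the interval for $j$. By the assumption and (\ref{FG}), the function $\phi_j$ has the form of the right-hand side of (\ref{Quiet}) throughout $[s-\varepsilon/J,s]$. The $\mu_s$-measure of this interval is at least $1-\exp(-c_2e^{2\theta/3})$ for a random $c_2>0$. On the rest of $[0,s]$ we have $\phi_j=\tO(e^{\gamma_j\theta})$. So (\ref{Filter}) gives (\ref{Quiet}) for $j$.

Put $\eta=\eta_F\eta_G^{-J}$. By (\ref{Quiet}), the integrand in (\ref{Difference}) differs from $\eta e^{6s}H(\lambda,n,m(s))$ by $\tO(e^{(6-1/3)s})$ at quiet times $s$. At all times it differs by $\tO(e^{6s})$. A time $s\ge1$ that is not quiet lies in $[s',s'+e^{-s'/3}]$ for some jump time $s'$ of $m$. Each such interval contributes $\tO(e^{(6-1/3)s'})$ to the error, and there are $O(1+\theta)$ of them with $s'\le\theta$. This proves (\ref{Average}). $\hfill\Box$\bigskip

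\begin{lemma}\label{LemDetector}
Consider either detector, with any initial state.
\begin{itemize}
\item[(a)] If $p(\lambda,n,\cdot)$ has a root in $\Z^r$, then a.s.\ an alarm occurs at a finite $\theta$.
\item[(b)] If it has no root, then with positive probability no alarm ever occurs. In this case, a.s.\ all the coordinates are $\tO(e^{\gamma\theta})$.
\end{itemize}
\end{lemma}
\par\noindent\textit{Proof.} Let $U=\int_0^\infty(u/Y)d\theta$ be the total integrated alarm rate. No rate depends on $k$, so the probability that there is no alarm equals $E[e^{-U}]$. We show that a.s.\ $U=\infty$ in case (a) and $U<\infty$ in case (b).

(a) Let $m^*$ be a root, and put $\Psi(\theta)=\int_0^\theta e^{-6(\theta-s)}H(\lambda,n,m(s))ds$. The chain $m$ is irreducible and positive recurrent, and each of its moments is bounded in $\theta$. Hence $E|\Psi(\theta)|$ is bounded, and $P(m(\theta)=m^*)$ has a positive limit. So, for a large constant $C$, the probability of $\{m(\theta)=m^*,\ \Psi(\theta)\le C\}$ stays bounded away from zero as $\theta\to\infty$.

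Choose $s_0$ with $(C+\frac16)e^{-6s_0}\le\frac1{12}$. Given the above event, $m$ remains at $m^*$ during $[\theta,\theta+s_0+1]$ with a fixed positive probability. Since $H=-1$ at $m^*$, we then have $\Psi\le-\frac1{12}$ on $[\theta+s_0,\theta+s_0+1]$. By the reverse Fatou lemma, the event
\[
\Big\{\liminf_{\theta\to\infty}\ \max_{[\theta,\theta+1]}\Psi<0\Big\}
\]
has positive probability. It is invariant under time shifts of the path of $m$, because the contribution of an initial segment to $\Psi$ tends to zero. Invariant events of an irreducible recurrent chain are trivial, so the event has probability one.

By (\ref{Average}), a.s.\ there are $\theta_i\to\infty$ and $c_3>0$ with $v_-\ge c_3e^{6\theta_i}$ on $[\theta_i,\theta_i+1]$. Since $Y=O(e^\theta)$, for large $i$ the coordinate $u$ has had at least $c_4e^{5\theta_i}$ births by the time $\theta_i+1$, with $c_4>0$. Suppose that $U<\infty$. The integrated death rate of $u$ up to $\theta$ is then at most $G(\theta)U=O(e^{2\theta})$. Therefore $u\ge\frac12c_4e^{5\theta_i}$ on $[\theta_i+1,\theta_i+2]$ for large $i$. This gives $U=\infty$, a contradiction.

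(b) Now $H\ge1$, so (\ref{Average}) gives $v_+\ge\eta e^{6\theta}/7$ for large $\theta$. The annihilations cannot outnumber the initial value plus the births of $v_+$. Hence, by (\ref{Poisson}),
\[
\int_0^\theta(v_+v_-/Y)ds=\tO(e^{6\theta}).
\]
It follows that $\int_\theta^{\theta+1}(v_-/Y)ds=\tO(1)$, and by summation that $\int_0^\theta(v_-/Y)ds=\tO(1)$. So $u$ has $\tO(1)$ births and $\tO(1)$ deaths up to $\theta$, and $\int_0^\theta(Gu/Y)ds=\tO(1)$. By (\ref{FG}), $\int_\theta^{\theta+1}(u/Y)ds=\tO(e^{-2\theta})$, and thus $U<\infty$. The last assertion follows from these bounds, (\ref{FG}) and Lemma \ref{LemAverage}. $\hfill\Box$\bigskip

We now complete each detector so that an alarm resets the system. For every coordinate $x_i$ other than $k$, add a birth at the rate $k$. Choose a positive integer $C_0$ such that the total rate of all the births introduced so far, alarms included, is at most $C_0\lambda|x|^2$ for all $x\ne0$ and all $\lambda$. Put $M=4C_0\lambda$ and add the transitions
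\begin{eqnarray*}
(x_i,k)\to(x_i-1,k+1)&&\mbox{at the rate $8Mkx_i$, for each coordinate $x_i$ other than $k$;}\\
k\to k-1&&\mbox{at the rate $Mk^2$.}
\end{eqnarray*}
Those in the first line are called conversions. This defines two families of order two, the \emph{fast network} and the \emph{slow network}. On $\{k=0\}$ they have the same rates as the detectors. Let $o$ be the state with $k=1$ and all the other coordinates zero.

Both networks are irreducible. From $\{k=0\}$, an alarm can be produced by successive births along the index $l\in{\cal L}_-$ whose factors are all $1$, followed by births of $v_-$ and $u$. From $\{k\ge1\}$, conversions and deaths of $k$ lead to $o$. From $o$, the added births, the conversions and the deaths of $k$ lead to any state.

\begin{lemma}\label{LemReset}
Neither network can explode during a sojourn in $\{k\ge1\}$. From any state in this set, the process hits $o$ by the time $t=4$ with probability at least $\frac12e^{-4M}$.
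\end{lemma}
\par\noindent\textit{Proof.} Suppress the transition from $k=1$ to $k=0$, and let $\widehat Q$ be the generator of the resulting chain on $\{k\ge1\}$. Write $T=|x|$ and $s=T-k$, and put
\[
\Phi=\frac{T^2}{k}=\frac{s^2}{k}+2s+k,\qquad\mbox{so that}\quad T\le\Phi\le T^2.
\]
We estimate $\widehat Q\Phi$ at a state other than $o$. A birth raises $\Phi$ by at most $3T/k$, so the births contribute at most $\frac34MT\Phi$. The deaths and annihilations of the detector lower $\Phi$. The conversions contribute $-8MsT^2/(k+1)\le-4Ms\Phi$. For $k\ge2$, the death of $k$ contributes
\[
Mk^2\left(\frac{s^2}{k(k-1)}-1\right)\le M(2s^2-k^2)=M(s^2+2sT-T^2)\le M(3s-k)\Phi.
\]
For $k=1$ its contribution is zero, and the same bound is valid because $s\ge1$. Adding up, and using $M\ge4$, we get
\[
\widehat Q\Phi\le-\tfrac14MT\Phi\le-\Phi^{3/2}\qquad\mbox{outside $o$}.
\]
In particular, $\widehat Q\Phi$ is bounded above. Since $\Phi\ge|x|$, the modified chain is nonexplosive.

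By concavity, $\widehat Q(1-\Phi^{-1/2})\le\frac12\Phi^{-3/2}\widehat Q\Phi\le-\frac12$ outside $o$. The function $1-\Phi^{-1/2}$ takes values in $[0,1]$. Dynkin's formula therefore bounds the mean hitting time of $o$ by $2$, and the modified chain hits $o$ by the time $4$ with probability at least $\frac12$. The suppressed transition has rate $M$. It can be restored by means of an independent Poisson clock of that rate, which is silent on $[0,4]$ with probability $e^{-4M}$. $\hfill\Box$\bigskip

Passages from $\{k\ge1\}$ to $\{k=0\}$ have rate at most $M$, so finitely many of them occur in a bounded time interval. By Lemma \ref{LemReset}, an explosion can therefore occur only during a sojourn in $\{k=0\}$. Such a sojourn is a run of the detector up to its first alarm.

Consider the fast network. Its detector has a mean lifetime below $2$. So, from any state with $k=0$, an alarm or an explosion occurs by the time $4$ with probability at least $\frac12$. With $\sigma_o$ denoting the hitting time of $o$, Lemma \ref{LemReset} gives
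\begin{equation}\label{Doeblin}
P_x(\min(\sigma_o,t_\infty)\le8)\ge\tfrac14e^{-4M},\qquad x\in S.
\end{equation}
Let $\lambda\in\Lambda$. By (\ref{Dioph}) and Lemma \ref{LemDetector}(a), each sojourn in $\{k=0\}$ ends after finitely many jumps, whatever the current value of $n$. Hence the chain is nonexplosive, and (\ref{Doeblin}) gives $\sup_xE_x[\sigma_o]<\infty$.

Let $\lambda\notin\Lambda$, and choose $n$ for which there is no root. By Lemma \ref{LemDetector}(b), the chain explodes with positive probability from a state with this $n$ and with $k=0$. By irreducibility, it does so from $o$. Then (\ref{Doeblin}) gives $\inf_xP_x(t_\infty\le t)>0$ for some $t$, and so $t_\infty<\infty$ a.s.\ from every state. This proves (a).

The slow network is nonexplosive, because its detector is. If $\lambda\in\Lambda$, then by Lemmas \ref{LemDetector}(a) and \ref{LemReset} the probability of hitting $o$ is bounded away from zero over all initial states. It therefore equals one, and the chain is recurrent. If $\lambda\notin\Lambda$, then by Lemma \ref{LemDetector}(b) there is a state from which $o$ is avoided forever with positive probability, so the chain is transient. This proves (b). $\hfill\Box$
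\bigskip

\par\noindent\textit{\underline{Proof of Corollary \ref{Cor}}.}
Take a $\Pi^0_2$-complete set $\Lambda$ in Theorem \ref{T1}. For an uncontrolled network and a rational $\rho'>0$, the number $E_x[e^{-\rho'\tau_R}]$ is rational, and is computed by solving a finite linear system. It decreases to $E_x[e^{-\rho't_\infty}]$ as $R\to\infty$.

(a) Nonexplosion means that for all $x$ and $j$ there is $R$ with $E_x[e^{-\tau_R}]<1/j$. An irreducible chain is recurrent if and only if for all $j$ there is $i$ such that its jump chain returns to $0$ within $i$ steps with probability above $1-1/j$. So both properties are $\Pi^0_2$. Along the family of Theorem \ref{T1}(a), each of the five properties holds exactly when $\lambda\in\Lambda$. This gives all the assertions.

(b) For the same family, let $\Lambda'$ be the set of those $\lambda$ for which there are positive integers $\rho'$ and $C$ with
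\[
\psi(R)E_0[e^{-\rho'\tau_R}]\le C\qquad\mbox{for all $R$}.
\]
This is a $\Sigma^0_2$ set. It is contained in $\Lambda$, because $\psi(R)\to\infty$. Since $\Lambda$ is not $\Sigma^0_2$, the set $\Lambda\setminus\Lambda'$ is infinite. Now suppose that $w'(x)\ge\psi(|x|)$ and $Qw'\le\rho'w'$, where we may take $\rho'$ to be a positive integer. Dynkin's formula gives $\psi(R)E_0[e^{-\rho'\tau_R}]\le w'(0)$, so $\lambda\in\Lambda'$. Thus every $\lambda\in\Lambda\setminus\Lambda'$ provides a network as required.

(c) The cost equals $1-E_0[e^{-t_\infty}]$, which is below $1$ exactly when $\lambda\notin\Lambda$. An algorithm approximating it would allow one to enumerate the complement of $\Lambda$, which is impossible. $\hfill\Box$
\bigskip

\par\noindent\textit{\underline{Proof of Theorem \ref{T2}}.}
We begin with the last assertion. For order one and $w\equiv1$, Condition \ref{C2} holds with $w'=1+|x|$ and $S_j=\{|x|\le j\}$. For order two and $w=1+|x|$, it holds with the same sets and $w'=w^2$, because, for some constant $C$,
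\[
Q^a(w^2)(x)=2w(x)Q^aw(x)+\sum_{x'\ne x}q(x'|x,a)(|x'|-|x|)^2\le(2\rho+C)w(x)^2.
\]

Next, for any network satisfying Condition \ref{C1}, put
\[
h_R(x)=\sup_\pi E_x^\pi[e^{-\alpha\tau_R}w(\xi_{\tau_R})].
\]
This is the value of a discounted problem with finitely many states and actions. So it is the unique function with $h_R=w$ on $\{|x|\ge R\}$ and $\alpha h_R=\max_aQ^ah_R$ on $\{|x|<R\}$. Condition \ref{C1} gives $0\le h_R\le w$. Consequently $Q^ah_R\le\alpha h_R$ on all of $S$, and $h_R$ decreases, as $R\to\infty$, to a function $h$ with $\alpha h=\max_aQ^ah$. The next lemma is a version, for finitely many actions, of the converse theorem of \cite{Spieksma}.

\begin{lemma}\label{LemCriterion}
Under Condition \ref{C1}, Condition \ref{C2} holds if and only if $h\equiv0$.
\end{lemma}
\par\noindent\textit{Proof.} Let $h\equiv0$. Choose $R_1<R_2<\dots$ with $h_{R_j}\le2^{-j}$ on $\{|x|\le j\}$. Then $w'=w+\sum_jh_{R_j}$ is finite and satisfies $Q^aw'\le\alpha w'$. Outside $S_j=\{|x|<R_j\}$ we have $w'\ge jw$. So Condition \ref{C2} holds.

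Conversely, assume Condition \ref{C2}, and take a deterministic stationary policy attaining the maximum in $\alpha h=\max_aQ^ah$. The $w$-transformed chain under this policy is nonexplosive by \cite{GPZ}. Its generator maps the bounded nonnegative function $h/w$, extended by zero at $\delta$, to $(\alpha-\rho)h/w$. By Reuter's criterion, $h\equiv0$. $\hfill\Box$\bigskip

Now let an uncontrolled network with $Qw\le0$ be given. We turn it into a \emph{two-action model} by letting action $1$ use its rates and action $0$ set all the rates to zero. Take $\alpha$ and $c$ as in the theorem. Let $Q^w$ and $E^w_x$ refer to the $w$-transform of the uncontrolled chain with $\rho=0$, and put $\tau_R=\infty$ if this chain reaches $\delta$ first. The two chains have the same holding rates, and the ratios $w(x')/w(x)$ telescope along a path. Hence, for each event $\Gamma$ determined by the path up to $\tau_R$,
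\begin{equation}\label{Change}
E_x[e^{-\tau_R}w(\xi_{\tau_R});\Gamma]=w(x)E^w_x[e^{-\tau_R};\Gamma].
\end{equation}
The function $h_R$ of the uncontrolled chain also solves $h_R=\max(Qh_R,0)$ on $\{|x|<R\}$. So it is the function $h_R$ of the two-action model as well. By (\ref{Change}) and Dynkin's formula,
\begin{equation}\label{Defect}
h(x)=w(x)E_x^w[e^{-t_\infty}]=w(x)-E_x\left[\int_0^{t_\infty}e^{-t}(w-Qw)(\xi_t)dt\right].
\end{equation}

\begin{lemma}\label{LemControl}
If the $w$-transformed chain is nonexplosive, then the two-action model has properties (b), (c) and (d) of Theorem \ref{T2}. If, from some state $x$, this chain explodes with positive probability without leaving the set $B=\{x'\in S:Qw(x')=0\}$, then the model has none of them.
\end{lemma}
\par\noindent\textit{Proof.} In view of (\ref{Defect}), Lemma \ref{LemCriterion} and the existence theorem of \cite{GPZ}, it only remains to show that, in the second case, no policy is optimal at $x$.

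Since $Q^aw\le0$, the expected discounted integral of $w$ under any policy is at most $w$. Using action $0$ forever costs $-w+\frac12$. Hence
\[
-w\le V\le-w+\tfrac12\le-\tfrac12w.
\]
Using an action $a$ until the first jump, and a nearly optimal policy afterwards, we get
\begin{equation}\label{DP}
V(x')\le\frac{c(x',a)+\sum_{x''\ne x'}q(x''|x',a)V(x'')}{1+q_{x'}(a)}.
\end{equation}
Equivalently, $\Delta(\cdot,a):=c(\cdot,a)+Q^aV-V\ge0$. For $x'\in B$, substituting $V\le-w+\frac12$ in the right-hand side of (\ref{DP}) with $a=1$ gives
\[
V(x')\le-w(x')+\frac{q_{x'}(1)}{2(1+q_{x'}(1))}<-w(x')+\frac12.
\]
Thus $\Delta(\cdot,0)>0$ on $B$. Apply Dynkin's formula to $V$ up to $\tau_R$, and let $R\to\infty$. Since $|c|\le w$ and $-V\ge w/2$, we obtain, for every policy $\pi$,
\[
W(x,\pi)-V(x)\ge E_x^\pi\left[\int_0^{t_\infty}e^{-t}\sum_a\Delta(\xi_t,a)\pi(a|\omega,t)dt\right]+\frac12\limsup_{R\to\infty}E_x^\pi[e^{-\tau_R}w(\xi_{\tau_R})].
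\]
If $\pi$ were optimal at $x$, both terms on the right would vanish. The vanishing of the first forces $\pi$ to use action $1$ at almost all times spent in $B$. Up to its exit from $B$, the process then has the law of the uncontrolled chain. By (\ref{Change}), the second term is at least
\[
\tfrac12w(x)E_x^w[e^{-t_\infty};\ \xi_t\in B\mbox{ for all }t<t_\infty]>0,
\]
which is a contradiction. $\hfill\Box$\bigskip

In setting (i), the transformation changes nothing and $B=S$. The assertion follows by applying Lemma \ref{LemControl} to the family of Theorem \ref{T1}(a).

For setting (ii), take the slow detector, without the transitions added after Lemma \ref{LemDetector}, and adjoin a coordinate $b$. Multiply each rate of the detector by $b$, and let each of its transitions change $b$ so that $|x|$, which now includes $b$, is conserved. This is legitimate because a transition of the detector creates at most one individual. Finally, give $b$ the additional birth and death rates
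\[
Kb^3\qquad\mbox{and}\qquad Kb^3+kb^2,\qquad\mbox{where }K=8(\gamma+1).
\]
This is a family of order three. For $w=1+|x|$ we have $Qw=-kb^2\le0$. In the two-action model it follows that $P_x^\pi(\tau_R<\infty)\le w(x)/R$, so the process is nonexplosive under every policy.

The transitions inherited from the detector conserve $w$, so the $w$-transformation leaves their rates unchanged. Put $\theta=\int_0^tb\,dt'$. As long as the transformed chain is in $S$, its coordinates other than $b$ are those of the slow detector at the time $\theta$. This detector is determined, for all $\theta$, by its own initial state and its own Poisson processes. The rate of the jump to $\delta$ is $kb^2/w$.

\begin{lemma}\label{LemCubic}
If $\lambda\in\Lambda$, this $w$-transformed chain is nonexplosive. If $\lambda\notin\Lambda$, there is a state from which it explodes with positive probability without leaving $\{k=0\}$.
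\end{lemma}
\par\noindent\textit{Proof.} Let $\lambda\in\Lambda$. With $w(\delta)=0$, we have $Q^ww=w^{-1}Q(w^2)\le2Kb^3/w$. Hence
\[
w(\xi_t)\exp\left(-2K\int_0^{\theta(t)}(b/w)^2d\theta\right),\qquad t<t_\infty,
\]
is a nonnegative local supermartingale, and its paths are a.s.\ bounded. On an exploding path $w$ is unbounded, so the integral in the exponent diverges. Since $b\le w$, this implies that $\theta\to\infty$ and $\int(b/w)d\theta=\infty$. By Lemma \ref{LemDetector}(a), $k\ge1$ from some finite $\theta$ onwards. The integrated rate of the jump to $\delta$, which is $\int k(b/w)d\theta$, is then infinite. So the chain would a.s.\ have been absorbed at $\delta$ before exploding. Thus explosion has probability zero.

Let $\lambda\notin\Lambda$. Start the detector with $k=0$ and with an $n$ for which there is no root. Let $N(\theta)$ be one plus the sum of its coordinates, so that $w=b+N$. By Lemma \ref{LemDetector}(b), there are constants $C$ and $\varepsilon>0$ such that the event
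\[
\Gamma=\{\mbox{no alarm occurs, and $N(\theta)\le Ce^{(\gamma+1)\theta}$ for all $\theta$}\}
\]
has probability at least $2\varepsilon$. This event does not depend on the initial value of $b$. Choose that value so large that $\varepsilon^2w(\xi_0)\ge2C$.

Let $\sigma$ be the first time at which $k\ge1$ or $b<w/2$. Before $\sigma$ the chain cannot jump to $\delta$, and
\[
Q^w(w^{-1/2})=\frac{Kb^3}{w}\left(\sqrt{w+1}+\sqrt{w-1}-2\sqrt w\right)\le-\frac{Kb^3}{4w^{5/2}}\le-\frac{K}{16}\,b\,w^{-1/2}.
\]
So $e^{K\theta/16}w^{-1/2}$, stopped at $\sigma$, is a nonnegative local supermartingale on $[0,t_\infty)$. By the maximal inequality, with probability at least $1-\varepsilon$,
\[
w(\xi_t)\ge\varepsilon^2w(\xi_0)e^{K\theta(t)/8}\ge2Ce^{(\gamma+1)\theta(t)}\qquad\mbox{for all $t\le\sigma$ with $t<t_\infty$}.
\]
The intersection of this event with $\Gamma$ has probability at least $\varepsilon$. On it, $k=0$ and $b=w-N\ge w/2$ at all these times, so $\sigma$ does not occur before $t_\infty$. Therefore $d\theta/dt=b\ge Ce^{(\gamma+1)\theta}$ on $[0,t_\infty)$, which forces $t_\infty<\infty$. $\hfill\Box$\bigskip

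Since $\{k=0\}\subseteq B$, Lemmas \ref{LemControl} and \ref{LemCubic} complete the proof in setting (ii). $\hfill\Box$

\section{Conclusion}\label{SecConc}
The drift criterion characterizes nonexplosion, but we have shown that it cannot be turned into an algorithm, even for irreducible reaction networks of order two. For these networks nonexplosion and recurrence are $\Pi^0_2$-complete, and ergodicity is undecidable. For discounted CTMDPs with the lower bounding function $1+|x|$, the second drift function is always available at order two. At order three its existence is undecidable, and so is the existence of an optimal policy.

Our networks have many species, and the annihilation step relies on exact relations between the rate constants. We have not determined the smallest dimension in which explosion is undecidable, nor whether undecidability persists under small perturbations of the rate constants.

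\appendix
\section{Appendix}
A set $\Lambda$ of positive integers is $\Pi^0_2$ if there is a decidable relation ${\cal R}$ such that $\lambda\in\Lambda$ exactly when, for every $n\in\Z$, some $j\in\Z$ satisfies ${\cal R}(\lambda,n,j)$. The complements of these sets are the $\Sigma^0_2$ sets. A $\Pi^0_2$ problem is complete if every $\Pi^0_2$ set reduces to it by a computable map. The set of programs that halt on all inputs is an example. A $\Pi^0_2$-complete set is not $\Sigma^0_2$; in particular, neither it nor its complement is recursively enumerable. See \cite{Rogers}.

\begin{theorem}[Davis, Putnam, Robinson, Matiyasevich; see \cite{Davis}]\label{MRDP}
For each recursively enumerable set of pairs $(\lambda,n)$, there are $r\ge1$ and an integer polynomial $p$ such that a pair belongs to the set if and only if $p(\lambda,n,m)=0$ for some $m\in\Z^r$.
\end{theorem}
Applied to the pairs for which ${\cal R}(\lambda,n,j)$ holds for some $j$, this gives (\ref{Dioph}).

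Reuter's criterion \cite{Reuter} concerns a denumerable chain with a conservative and stable generator $Q$, and any fixed $a>0$. It states that the chain is nonexplosive if and only if zero is the only bounded nonnegative solution of $Q\phi=a\phi$.

Up to $t_\infty$, a chain with finitely many types of transition can be constructed from independent unit Poisson processes, one for each type. The number of transitions of a given type up to a given time is $\Pi(v)$, where $\Pi$ is its Poisson process and $v$ is its integrated rate; see Section 6.4 of \cite{EthierKurtz}. By the law of the iterated logarithm, there is an a.s.\ finite $C$ such that
\begin{equation}\label{Poisson}
|\Pi(v)-v|\le C(1+v^{2/3})\quad\mbox{and}\quad v/2-C\le\Pi(v)\le2v+C,\qquad v\ge0.
\end{equation}

\begin{lemma}\label{Yule}
Let $Z$ be a Yule process, that is, a pure birth process with the birth rate $aZ$, where $a\ge1$ and $Z(0)\ge1$. Then a.s.\ $Z(\theta)=\eta e^{a\theta}(1+O(e^{-\theta/3}))$, with a random $\eta\in(0,\infty)$.
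\end{lemma}
\par\noindent\textit{Proof.} It is classical that $e^{-a\theta}Z(\theta)$ converges a.s.\ to a gamma variable $\eta$. Put $v(\theta)=a\int_0^\theta Z\,ds$, so that $e^{-a\theta}v\to\eta$. By (\ref{Poisson}), $Z=Z(0)+\Pi(v)=v+O(e^{2a\theta/3})$. Hence $(e^{-a\theta}v)'=ae^{-a\theta}(Z-v)=O(e^{-a\theta/3})$. Integration over $[\theta,\infty)$ gives $e^{-a\theta}v=\eta+O(e^{-a\theta/3})$, and the same estimate follows for $Z$. $\hfill\Box$

\end{document}
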